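# On the Counting Power of Mixed State Space Models via Diophantine Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsmann, Noori and Lange use the time-invariant layers of a mixed state space model (SSM) to track positions modulo a constant. We ask whether such layers can help on tasks in which positions are irrelevant, and show that they can. One input-independent rotation, followed by diagonal layers with non-negative gates, decides with logarithmic precision whether the number of $a$'s in a word is a square, or a power of two. A rotation by $\pi\theta$ suffices for the squares if and only if $\theta$ is neither rational nor a Liouville number. The negative half holds in exact real arithmetic and at every depth. Up to polynomial rescaling, the sets of counts recognised by mixed SSM with rational weights are exactly those in uniform $\mathrm{TC}^0$.

## 1 Introduction

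Alsmann, Noori and Lange (2026) classify SSM by their gates. Diagonal layers have non-negative, input-dependent gates, time-invariant layers have a constant gate matrix, and mixed SSM may use both. They show that mixed SSM with log-precision recognise every language of pure-past temporal logic with counting and modular predicates. In that translation, non-diagonal gates serve only to tell the position modulo a constant.

We ask whether these gates add anything when positions carry no information. The simplest tasks of this kind are the languages
$$\mathrm{Count}(U)=\{w\in\{a,b\}^+ : |w|_a\in U\},\qquad U\subseteq\mathbb N .$$
Inserting $b$'s changes positions at will and never affects membership. A constant gate acts in the same way on both letters, so one would expect it to be useless here.

The answer turns out to depend on how well the angles of the gate's eigenvalues can be approximated by rationals. The usual way to recognise square counts is to store the next square and replace it when the count reaches it. This is feedback from a register to its own update, which an SSM does not have. An irrational rotation can stand in for it. Its near-returns to the starting point cut the input into blocks of controllable length. In each block the SSM recomputes the next square from scratch, while using the result of the previous block. If the rotation is almost periodic for a very long time, then this construction fails, and we prove that every other one fails too.

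**Related Work.** Merrill et al. (2024) place diagonal and time-invariant SSM in $\mathrm{TC}^0$. Sarrof et al. (2024) construct SSM for several counter languages and show that non-negative gates cannot compute parity in finite precision. Khavari et al. (2025) extend the latter to stacks of input-independent and non-negative layers. The closest positive result is the one of Alsmann et al. quoted above. Its logic defines $\mathrm{Count}(U)$ only for finite and cofinite $U$, and we know of no earlier mixed SSM for any other $U$. Zubić et al. (2026) obtain general streaming algorithms by interleaving generated tokens, which supplies the feedback that we do without.

Whether numerical predicates help on languages with a neutral letter is the Crane Beach question of Barrington et al. (2005). It is known that irrational rotations can make first-order theories undecidable, cf. Hieronymi and Tychonievich (2014) and Karimov et al. (2026). Those results use unbounded quantifiers, whereas an SSM must answer as it reads. Our characterisation of $\mathrm{TC}^0$ parallels that of Merrill and Sabharwal (2025) for padded transformers.

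## 2 Fundamentals

**State Space Models.** A layer has an initial state $h_0$ and maps $x_1\cdots x_n$ to $z_1\cdots z_n$ by
$$h_t=\mathit{gate}(x_t)\,h_{t-1}+\mathit{inc}(x_t),\qquad z_t=\phi(h_t,x_t).$$
An SSM consists of a letter embedding, finitely many layers and an output map. The output map and all of $\mathit{gate}$, $\mathit{inc}$ and $\phi$ are feedforward ReLU networks (FNN) with an affine last layer. A word is accepted if the last output is $1$.

A layer is *diagonal* if its gate is always a non-negative diagonal matrix, and *time-invariant* if its gate is constant. An SSM is *mixed* if each layer is of one of these kinds. A *$\theta$-SSM* is a mixed SSM in which all non-zero eigenvalues of time-invariant gates have arguments in $\pi(\mathbb Q+\mathbb Z\theta)$. Diagonal SSM and the constructions of Alsmann et al. are $0$-SSM.

**Arithmetics.** An SSM *counts* $U$ if it recognises $\mathrm{Count}(U)$ in exact real arithmetic. It does so *with log-precision* if, in addition, there is a constant $c$ such that for all $n\ge2$ and $p\ge c\log n$ it is correct on words of length at most $n$ in fixed-point arithmetic with $p$ bits on either side of the point. Weights and results that are not representable may be rounded in either direction. Thus we do not consider SSM that rely on rounding errors or overflow.

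**Diophantine Angles.** Write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer. We call $\theta$ *Diophantine* if there are $c>0$ and an integer $\kappa\ge1$ with
$$\|q\theta\|\ge c\,q^{-\kappa}\quad\text{for all } q\ge1. \tag{1}$$
The remaining reals are the rationals and the Liouville numbers. We use two classical facts.

* If $\theta$ is Diophantine, there is $\eta\in(0,1)$ such that every interval $J\subseteq[0,1]$ contains $|J|\,T+O(T^{1-\eta})$ of any $T$ consecutive points $\{t\theta\}$. The implied constant depends only on $\theta$ (Kuipers and Niederreiter, 1974, Ch. 2, Thm. 3.2).
* If $\alpha$ is algebraic, $|\alpha|=1$ and $\alpha$ is not a root of unity, then $|\alpha^q-1|\ge q^{-O(1)}$ for $q\ge2$ (Baker, 1975, Thm. 3.1). Hence the number $\theta_0\in(0,1)$ with $e^{i\pi\theta_0}=(3+4i)/5$ is Diophantine. Its rotation matrix is rational.

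**Sets of Numbers.** Let $\mathrm{alt}_U(N)$ be the number of $m$ with $1\le m\le N-1$ such that exactly one of $m,m+1$ lies in $U$. An infinite set $U$ is *well-spaced* if

* for some $\varepsilon>0$, all sufficiently large elements $u<u'$ satisfy $u'-u\ge u^\varepsilon$, and
* the map $M\mapsto\min\{u\in U:u\ge M\}$ is computable in logarithmic space on binary numbers.

The powers of two are well-spaced. So are the squares and, more generally, $\{\lfloor j^s\rfloor:j\in\mathbb N\}$ for rational $s>1$, since roots of fixed degree are computable in uniform $\mathrm{TC}^0$ (Jeřábek, 2012).

We write $X\in\mathrm{TC}^0$ if $\{a^x:x\in X\}$ is in DLOGTIME-uniform $\mathrm{TC}^0$. Equivalently, $x\in X$ is expressed by a first-order sentence with counting quantifiers over $(\{0,\dots,x-1\},+,\times)$ (Barrington et al., 1990). Finally, let $X^{(k)}=\{x^k:x\in X\}$.

## 3 Results

| Angle $\theta$ | Sets counted by $\theta$-SSM | Reference |
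|---|---|---|
| rational | exactly the finite and cofinite sets | Thm. 7 |
| Liouville | none with $\mathrm{alt}_U(N)=N^{\Omega(1)}$, so not the squares | Thm. 7 |
| Diophantine | all well-spaced sets, and $X^{(k)}$ for $X\in\mathrm{TC}^0$ and large $k$ | Thms. 3, 4 |

**Diophantine Angles.** Our constructions work with log-precision. They use a single time-invariant layer, whose three-dimensional state does not depend on the input. Theorem 4 shows that they reach the $\mathrm{TC}^0$ upper bound up to rescaling, and Proposition 8 shows that rescaling cannot be dispensed with. As a consequence, emptiness is undecidable over a one-letter alphabet (Corollary 5).

**Rational and Liouville Angles.** Theorem 6 bounds the alternations of a counted set in terms of the rational approximations of $\theta$. It allows real weights, unstable gates and any order of layers. Together with the constructions it yields the exact criterion of Theorem 7.

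## 4 Expressive Power of SSM with Diophantine Angles

Fix a Diophantine $\theta$, without loss of generality in $(0,1)$. The *clock layer* is the time-invariant layer with state $(\cos\pi\theta t,\ \sin\pi\theta t,\ t\bmod 2)$. It rotates the first two coordinates and updates the third by $h\mapsto1-h$.

**Definition 1.** A *signal* $f$ assigns to every word and position $t\ge1$ an integer $f_t$ that depends only on the first $t$ letters. We put $f_t=0$ for $t\le0$. A signal is *available* if, for some constant delay $\Delta$, the clock layer followed by diagonal layers with integer weights outputs $f_{t-\Delta}$ at every position $t$, both exactly and with log-precision.

**Lemma 1.** *The letter indicators, the constant $1$ and $\lfloor t\theta\rfloor$ are available. Available signals are closed under integer linear combinations, ReLU, comparisons, delays, products, and recurrences $h_t=g_th_{t-1}+f_t$ with $g_t\in\{0,1\}$.*

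*Proof.* Since $\phi$ can pass on its input, constructions can be stacked over a common clock. Suppose that $\gamma_t\ge0$ and $\gamma_t\gamma_{t-1}=0$ for all $t$. The diagonal layer $r_t=\mathrm{relu}(\gamma_t)\,r_{t-1}+g_t$ with $r_0=0$ then satisfies
$$r_t-g_t=\gamma_t\,g_{t-1}. \tag{2}$$
Let $\gamma$ be the indicator of the odd positions, then that of the even ones. Adding the results gives $g_{t-1}$, so delays can be introduced and equalised. For $f\ge0$, the same step gives $[t\text{ odd}]f_{t-1}$ and $[t\text{ even}]f_{t-1}$. Using these as $\gamma$ and adding gives $f_{t-1}g_{t-1}$. A general $f$ is split into its positive and negative parts.

Comparisons are given by $[f\ge g]=\mathrm{relu}(f-g+1)-\mathrm{relu}(f-g)$. The other closure properties are immediate once delays agree. All values are polynomially bounded, and fixed-point addition and multiplication by integers are exact.

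By (1), there is an integer $K$ with $Kt^\kappa|\sin\pi\theta t|\ge2$ for $t\ge1$. Equation (2) also holds for real $g$, so we can compute $x_t=-Kt^\kappa\sin\pi\theta t$ with a delay. The rounded rotation has norm $1+O(2^{-p})$, so the error of the clock is $O(n2^{-p})$. The error of $x_t$ is therefore below $1$ with log-precision. Hence $\beta_t=\mathrm{relu}(x_t)-\mathrm{relu}(x_t-1)$ is exactly $\lfloor t\theta\rfloor\bmod2$, and $\lfloor t\theta\rfloor=\sum_{s\le t}|\beta_s-\beta_{s-1}|$. ∎

In particular, we can store the value a signal had at the last occurrence of an available event, and we can sum a signal since that occurrence.

A *scale* is an available signal $M$ with $0\le M_t\le t$. An example is the number of $a$'s read so far. The next lemma produces events whose spacing is governed by a scale, however large the position is.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that every scale $M$ has an available Boolean signal, called its ticks, with the following property. If $N$ is sufficiently large and $N\le M_t\le2N$ on an interval $I$ of positions, then*

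1. *any $\lceil N^\varepsilon\rceil$ consecutive positions of $I$ contain a tick, and*
2. *any two ticks in $I$ are more than $N^\delta$ apart.*

*Proof.* The signal
$$E_t=2\sum_{s=1}^t\lfloor s\theta\rfloor+t-(t+1)\lfloor t\theta\rfloor=(t+1)\{t\theta\}-2\sum_{s=1}^t\big(\{s\theta\}-\tfrac12\big)$$
is available. Integrating the equidistribution estimate over the intervals $[0,x]$ shows that the last sum is $O(t^{1-\eta})$. On $I$ we have $t\ge N$, and so $E_t/(t+1)=\{t\theta\}+O(N^{-\eta})$.

Choose an even $k$ with $\alpha=1/k<\varepsilon\eta$. Let $t$ be a tick if $M_tE_t^k\le(t+1)^k$. For large $N$ and $t\in I$,
$$\{t\theta\}\le N^{-\alpha}/4\ \Longrightarrow\ t\text{ is a tick}\ \Longrightarrow\ \{t\theta\}\le2N^{-\alpha}.$$
Among $T=\lceil N^\varepsilon\rceil$ consecutive positions, the first condition holds $TN^{-\alpha}/4-O(T^{1-\eta})>0$ times. Two ticks at distance $q$ give $cq^{-\kappa}\le\|q\theta\|\le2N^{-\alpha}$, so $\delta=\alpha/(2\kappa)$ works. ∎

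**Theorem 3.** *If $\theta$ is Diophantine, then every well-spaced set is counted by a $\theta$-SSM with log-precision.*

*Proof sketch.* At each tick the SSM stores the current count $M$, and before the next tick it computes the next element of $U$. This computation uses nested loops, each driven by finer ticks than the loop around it. The gaps in $U$ are wide enough for the result to be still valid when it is used. Appendix A.1 contains the full proof. ∎

**Theorem 4.** *For $X\subseteq\mathbb N$ the following are equivalent.*

1. *$X\in\mathrm{TC}^0$.*
2. *For all sufficiently large $k$, a mixed SSM with rational weights counts $X^{(k)}$ with log-precision.*
3. *For some $k\ge1$, a mixed SSM with rational weights counts $X^{(k)}$.*

*Proof sketch.* For large $k$, the quantifiers in a definition of $X$ have ranges small enough to be evaluated between two ticks. Conversely, a mixed SSM can be evaluated exactly by iterated sums and products. See Appendix A.1. ∎

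For example, the $k$-th powers of primes are counted for large $k$. Alsmann and Lange (2025) proved that satisfiability of SSM is undecidable. With a rotation, one letter is enough.

**Corollary 5.** *Emptiness is undecidable for mixed SSM with rational weights over the alphabet $\{a\}$, even for those that work with log-precision.*

*Proof.* For an integer polynomial $P$ in $r$ variables, let $X$ be the set of $x$ such that $P$ has a zero in $\{0,\dots,x-1\}^r$. All constants in the construction for Theorem 4 can be computed from $P$ and the fixed constants of $\theta_0$. The resulting SSM accepts a word in $a^+$ if and only if $P$ has a zero in $\mathbb N^r$. This is undecidable (Matiyasevich, 1970). ∎

## 5 Expressive Power of SSM with Rational and Liouville Angles

Alsmann et al. show that a fixed-precision diagonal SSM stabilises on a repeated letter. The following is a quantitative counterpart for mixed SSM and unbounded precision. We read $1/0$ as $\infty$.

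**Theorem 6.** *If a $\theta$-SSM counts $U$, then there is a constant $C$ such that for all $q\ge2$,*
$$\mathrm{alt}_U\!\left(\frac1{C\,\|q\theta\|}\right)\le q^C .$$

*Proof sketch.* Repeat a block of length $O(q)$ that contains a single $a$. Over one block, every eigenvalue turns by only $O(\|q\theta\|)$. In coordinates that follow this slow turn, the block acts by a triangular map that is monotone in each coordinate's own value. The map has algebraic complexity $q^{O(1)}$. Until the coordinates have made half a turn, its orbit can therefore enter the accepting set only $q^{O(1)}$ times. Appendix A.2 contains the full proof. ∎

**Theorem 7.** *For a real number $\theta$ the following are equivalent.*

1. *$\theta$ is Diophantine.*
2. *Every well-spaced set is counted by a $\theta$-SSM with log-precision.*
3. *Some $\theta$-SSM counts the squares.*
4. *Some $\theta$-SSM counts a set $U$ with $\mathrm{alt}_U(N)\ge N^\varepsilon$ for some $\varepsilon>0$ and all large $N$.*

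*If $\theta$ is rational, then $\theta$-SSM count exactly the finite and cofinite sets.*

*Proof.* Theorem 3 gives (1)⇒(2), and (2)⇒(3)⇒(4) is clear. If $\theta$ is rational, choose $q\ge2$ with $\|q\theta\|=0$. By Theorem 6, every counted set is then finite or cofinite. Conversely, one counter and an FNN count any such set.

Now assume (4). Then $\theta$ is irrational. For each $q\ge2$, the number $N=1/(C\|q\theta\|)$ is either below a fixed bound or satisfies $N^\varepsilon\le q^C$. This gives (1). ∎

**Proposition 8.** *Some $X\in\mathrm{TC}^0$ is counted by no SSM, whatever its gates.*

The proof is in Appendix A.2.

## 6 Comparison to Temporal Logics and Transformers

The largest logic considered by Alsmann et al. is $\mathrm{pLTL}_f[\overleftarrow{\#},\overrightarrow{\#},\mathrm{MOD}]$. It has past operators, modular predicates, and linear comparisons of backward and forward counts. Mixed SSM are not contained in it.

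**Corollary 9.** *A mixed SSM with rational weights and log-precision recognises a language that is not definable in $\mathrm{pLTL}_f[\overleftarrow{\#},\overrightarrow{\#},\mathrm{MOD}]$.*

*Proof.* Presburger arithmetic is closed under unary counting quantifiers (Schweikardt, 2005). By induction, $\{(n,i):a^n,i\models\varphi\}$ is Presburger-definable for every formula $\varphi$. Hence $\{n:a^n\models\varphi\}$ is ultimately periodic. The squares are not, and Theorem 3 applies to them with $\theta_0$. ∎

Without positional encodings, average hard-attention transformers express exactly the semialgebraic counting properties (Sälzer et al., 2025). They therefore recognise $\mathrm{Count}(U)$ only for finite and cofinite $U$. With arbitrary positional encodings they recognise it for every $U$ (Barceló et al., 2024), but $U$ is then written into the encoding. In our constructions one fixed rotation serves for all $U$, and the diagonal layers compute the set.

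## 7 Outlook

A time-invariant layer can contribute much more than modular predicates, because it lets the diagonal layers restart their computations and run nested loops. These are statements about expressiveness. Rational and Diophantine angles are both dense, so the distinction only appears as the input length grows, and we make no claim about training.

Two questions remain open. Our constructions handle gaps of size $u^\varepsilon$ for every $\varepsilon>0$, and we do not know whether gaps such as $\log u$ are possible. We also do not know whether time-invariant layers alone can count the squares.

## A Appendix

### A.1 Proofs of Section 4

**Definition 2.** An integer function $F(M,\bar x)$ is *$\delta$-fast* if for every scale $M$ and all available signals $\bar x$ there are an available signal $z$ and a constant $K\ge1$ such that $z_t=F(M_t,\bar x_t)$ whenever $M_t\ge K$ and $(M,\bar x)$ is constant on $[t-KM_t^\delta,\,t]$. It is *fast* if it is $\delta$-fast for every $\delta>0$.

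Polynomials and comparisons are fast by Lemma 1. The $\delta$-fast functions are closed under substitution into the arguments $\bar x$, because waiting times add.

Given $k$, put $B=\lfloor M^{1/k}\rfloor$. A *$k$-expression of depth $0$* is a fast function. A *$k$-expression of depth $d+1$* is obtained by substitution from fast functions and sums $\sum_{y=0}^BF(M,\bar x,y)$, where $F$ is a $k$-expression of depth at most $d$. The truth value of a first-order formula with fast atoms and with ordinary and counting quantifiers over $\{0,\dots,B\}$ is a $k$-expression whose depth does not depend on $k$.

**Lemma 10.** *For all $\varepsilon\in(0,1)$ and $d$ there is $k_0$ such that every $k$-expression of depth at most $d$ with $k\ge k_0$ is $\varepsilon$-fast.*

*Proof.* Let $\delta_1$ be given by Lemma 2 for $\varepsilon/2$, and put $\delta=\min(\delta_1,\varepsilon)/2$. By induction on $d$, it suffices to show that $\sum_{y=0}^BF(M,\bar x,y)$ is $\varepsilon$-fast if $F$ is $\delta$-fast and $1/k\le\delta$.

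Let $\tau$ be the last position up to $t$ at which $(M,\bar x)$ changed. Let $y_t$ be the number of ticks of $M$ in $[\tau,t]$, minus one. This signal is available. Let $z$ be the signal of Definition 2 for $F(M,\bar x,y)$. We use an accumulator that is reset at $\tau$ and adds $z_{s-1}$ at each tick $s>\tau$ with $y_{s-1}\ge0$ and $y_{s-1}^k\le M_s$.

Suppose that $M=M_t$ is large, and let $t_0<t_1<\cdots$ be the ticks in $[\tau,t]$. We have $y=j$ on $[t_j,t_{j+1}-1]$, and $t_{j+1}-t_j>M^{\delta_1}$. As $\delta<\delta_1$, the value added at $t_{j+1}$ is $F(M,\bar x,j)$ for $j\le B$. Nothing is added later. The sum is complete after $B+2$ ticks, hence within $(B+2)\lceil M^{\varepsilon/2}\rceil=O(M^\varepsilon)$ positions. ∎

Call $F$ an *$\varepsilon$-guide* for $U$ if, for all large $M$ and all $m\in[M,M+M^\varepsilon]$, we have $m\in U$ exactly when $m=F(M)$.

**Lemma 11.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that every set with a $\delta$-fast $\varepsilon$-guide is counted by a $\theta$-SSM with log-precision.*

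*Proof.* Let $m_t$ be the number of $a$'s up to $t$. Take its ticks from Lemma 2 for $\varepsilon/2$, with resulting exponent $\delta_1$, and put $\delta=\delta_1/2$. Let $M_t$ be the value of $m$ at the last tick up to $t$. This is a scale. Let $z$ be the signal of Definition 2 for the guide $F(M)$. Let $v_t=z_{s-1}$, where $s$ is the last tick up to $t$. Both $M$ and $v$ are $0$ before the first tick. An SSM computes $v$ with some delay $\Delta$, and one further layer computes $m_t$ without delay.

Suppose that $m=m_t$ is large. On $[t-m/2,t]$ the count lies between $N=m/2$ and $2N$. By Lemma 2, the last two ticks $\tau<\tau'$ up to $t-\Delta$ satisfy
$$t-\tau\le\Delta+2\lceil N^{\varepsilon/2}\rceil\le m_\tau^\varepsilon,\qquad \tau'-\tau>N^{\delta_1}.$$
The second inequality gives $v_{t-\Delta}=z_{\tau'-1}=F(m_\tau)$. The first gives $m_\tau\le m\le m_\tau+m_\tau^\varepsilon$. Hence $m_t\in U$ if and only if $m_t=v_{t-\Delta}$. The output FNN makes this comparison and treats the finitely many small values of $m_t$ by a table. ∎

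**Lemma 12.** *If $0\le F(M)\le2M$ and $F$ is computable in logarithmic space on binary numbers, then $F$ is fast.*

*Proof.* By Lemma 10, a function is fast if, for every $k$, it agrees for large $M$ with a $k$-expression of depth bounded independently of $k$. We use that the relation $y=2^j$ and the bit predicate are first-order definable in $(\{0,\dots,B\},+,\times)$ (Immerman, 1999, Thm. 1.17).

*Powers.* Let $\mathrm{pow}(M,i)$ be $2^i$ if $1\le2^i\le2M$, and $0$ otherwise. This function is fast, since for $M\ge2$ it equals
$$\sum_{y=0}^B\sum_{j=0}^B[y=2^j]\sum_{s=0}^{2k-1}[i=2kj+s]\,[2^sy^{2k}\le2M]\;2^sy^{2k}.$$
The innermost sum has a fixed number of terms and does not add to the depth.

*Division.* For $v\ge1$ put $z_k=0$ and, for $j=k-1,\dots,0$,
$$z_j=z_{j+1}+(B+1)^j\sum_{y=1}^B\big[(z_{j+1}+y(B+1)^j)\,v\le M\big].$$
As $M<(B+1)^k$, this computes $z_0=\lfloor M/v\rfloor$ digit by digit. It is obtained by substitution from sums of depth $1$, so division is fast. Together with $\mathrm{pow}$, this shows that the bits of $M$ and its length $\ell$ are fast.

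*Computations.* We follow Nepomnjaščiĭ (1970). The machine that decides whether bit $i$ of $F(M)$ is set has configurations of $O(\log\ell)$ bits. It halts within $\ell^c$ steps for some integer $c$, and we let halting configurations repeat. Its step relation is first-order definable from $+$, $\times$, $\ell$ and the bits of $M$.

Put $r=\lceil\sqrt\ell\rceil$. A sequence of $r+1$ configurations has $o(\ell)$ bits, so for large $M$ it is coded by a number at most $B$. Reachability in $rs$ steps holds if and only if there is such a sequence, with the given endpoints, whose consecutive members are related by reachability in $s$ steps. Applying this $2c$ times gives a formula $\Phi(i)$, independent of $k$, which says that bit $i$ of $F(M)$ is set. Finally, $F(M)=\sum_{i=0}^B\mathrm{pow}(M,i)\,[\Phi(i)]$. ∎

*Proof of Theorem 3.* Let $U$ be well-spaced with exponent $\varepsilon<1$. Let $F(M)$ be the least element of $U\cap[M,2M]$, or $0$ if there is none. For large $M$, the interval $[M,M+M^{\varepsilon/2}]$ contains at most one element of $U$. So $F$ is an $\varepsilon/2$-guide. It is fast by Lemma 12, and Lemma 11 applies. ∎

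*Proof of Theorem 4.* (1)⇒(2). Take $\delta<1$ from Lemma 11 for $\varepsilon=1/3$. For $k\ge2$ put
$$x=\lceil M^{1/k}\rceil=\sum_{y=0}^B[y^k<M],\qquad F(M)=x^k\,[x\in X].$$
Since $(x+1)^k\ge M+M^{1/2}$, the function $F$ is a $1/3$-guide for $X^{(k)}$. The sentence defining $X$ quantifies over $\{0,\dots,x-1\}\subseteq\{0,\dots,B\}$. Hence $F$ is a $k$-expression of depth independent of $k$. By Lemma 10 it is $\delta$-fast for all large $k$, and Lemma 11 applies. This works for every Diophantine $\theta$, and $\theta_0$ gives rational weights.

(2)⇒(3) is trivial.

(3)⇒(1). Iterated sums and products of integers, and division with remainder of integer polynomials by monic ones, are in uniform $\mathrm{TC}^0$ (Hesse et al., 2002). We evaluate the SSM on $a^{x^k}$ layer by layer, at all positions in parallel, using unreduced fractions. Unrolling a diagonal layer gives sums of products of scalars. Unrolling a time-invariant layer also needs the powers of a fixed matrix. After clearing denominators, these are obtained by reducing $Y^t$ modulo its characteristic polynomial. Each of the constantly many stages increases bit lengths polynomially. ∎

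### A.2 Proofs of Section 5

A *cell* of a family of real polynomials is a non-empty set obtained by prescribing the sign of each member. A set has *complexity at most $Q$*, where $Q\ge2$, if it is a union of cells of at most $Q$ polynomials of degree at most $Q$. The complexity of a function is that of its graph. In fixed dimension the following hold (Basu et al., 2006, Chs. 7, 11 and 14).

* **(S1)** A family of $Q$ polynomials of degree at most $Q$ has $Q^{O(1)}$ cells.
* **(S2)** A fixed first-order formula applied to sets of complexity at most $Q$ defines a set of complexity $Q^{O(1)}$.
* **(S3)** Let $Z\subseteq\mathbb R^{r-1}\times\mathbb R$ have complexity at most $Q$. There are a partition of $\mathbb R^{r-1}$ into $Q^{O(1)}$ sets and $Q^{O(1)}$ functions $\xi:\mathbb R^{r-1}\to\mathbb R$, all of complexity $Q^{O(1)}$, such that $(y,h)\in Z$ is determined by the part containing $y$ and the signs of all $h-\xi(y)$.

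Fact (S3) is cylindrical decomposition, with each root function extended by $0$ outside its domain. The next lemma uses the counting argument of Bartlett et al. (1998).

**Lemma 13.** *Fix an SSM with arbitrary gates and total state dimension $r$. For every word $u$ of length $q\ge2$ there are $q^{O(1)}$ polynomials on $\mathbb R^r$, of degree $q^{O(1)}$, with the following property. On each of their cells, every value computed while reading $u$ from the state $v$ is a polynomial in $v$ of degree $q^{O(1)}$.*

*Proof.* We go through the constantly many affine maps, ReLU stages and recurrences, treating all $q$ positions at once. Affine maps preserve the claim. At a ReLU stage we add to the family the polynomial entering each node, for each position and each current cell. By (S1) these are $q^{O(1)}$ polynomials. Unrolling a recurrence raises a degree bound $d$ to at most $qd+1$. ∎

The following is a quantitative form of the comparison argument for first-order recurrences in ordered fields of sequences, cf. Boshernitzan (1984).

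**Lemma 14.** *Fix $r$. Let $F:\mathbb R^r\to\mathbb R^r$ and $Z\subseteq\mathbb R^r$ have complexity at most $Q$. Suppose that $F_i$ depends only on the first $i$ coordinates and, for $i\ge2$, is non-decreasing in the $i$-th. Let $v_0,\dots,v_J$ satisfy $v_{j+1}=F(v_j)$ and have monotone first coordinates. Then the truth value of $v_j\in Z$ changes $Q^{O(1)}$ times, independently of $J$.*

*Proof.* For $r=1$, the set $Z$ has at most $Q^2$ boundary points, and the claim follows from monotonicity.

For $r>1$ write $v_j=(y_j,h_j)$ and $F(y,h)=(G(y),F_r(y,h))$, and apply (S3). For each $\xi$ put
$$D(y)=F_r(y,\xi(y))-\xi(G(y)),\qquad e_j=h_j-\xi(y_j).$$
By (S2) and induction, the part containing $y_j$ and the sign of $D(y_j)$ change $Q^{O(1)}$ times. Monotonicity of $F_r$ gives
$$e_j\ge0\Rightarrow e_{j+1}\ge D(y_j),\qquad e_j\le0\Rightarrow e_{j+1}\le D(y_j).$$
While $D(y_j)>0$, a non-negative $e_j$ is followed only by positive values. The case $D(y_j)<0$ is symmetric. While $D(y_j)=0$, the sign of $e_j$ can only change to $0$, where it stays. So it changes at most twice on each stretch where the sign of $D(y_j)$ is constant. Summing over all stretches and all $\xi$ proves the claim. ∎

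*Proof of Theorem 6.* Write each eigenvalue of a time-invariant gate as $\lambda=\rho\,e^{i\pi(s+k\theta)}$ with $\rho\ge0$, $s\in\mathbb Q$ and $k\in\mathbb Z$. Fix an even $D>0$ with $Ds\in2\mathbb Z$ for all of them. Given $q$, write $q\theta=p+\sigma$ with $p\in\mathbb Z$ and $|\sigma|=\|q\theta\|$. Put $u=ab^{Dq-1}$ and $\omega=e^{i\pi D\sigma}$. Then
$$\lambda^{|u|}=\rho^{|u|}\omega^k .$$

Let $J=\lfloor1/(D|\sigma|)\rfloor$, or let $J$ be arbitrary if $\sigma=0$. For $0\le j\le J$ the point $\omega^j$ stays in one closed half of the unit circle. So $c_j=\operatorname{Re}\omega^j$ is monotone, and $\omega^j=\Omega(c_j)$, where $\Omega(c)=c\pm i\sqrt{1-c^2}$ with a fixed sign. Put $\Omega(c)=1$ for $|c|>1$. We take $c$ as our first coordinate, with update $c\mapsto\operatorname{Re}(\omega\,\Omega(c))$. The other coordinates describe the layers, in order.

In a diagonal layer, reading $u$ maps each coordinate $h$ to $gh+f$. Here $g\ge0$, and $g$ and $f$ depend only on the states of lower layers before $u$.

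In a time-invariant layer we allow a complex state and pass its real part to $\phi$. This doubles the dimension and leaves the actual run unchanged. Choose a complex basis in which the gate is lower triangular. Reading $u$ maps a coordinate $\zeta$ with eigenvalue $\lambda$ to $\rho^{|u|}\omega^k\zeta+f$, where $f$ depends only on earlier coordinates. Replace $\zeta$ by $\zeta'=\Omega(c)^{-k}\zeta$. On the run over $u^J$, each block updates this coordinate by
$$\zeta'\mapsto\rho^{|u|}\zeta'+(\omega\,\Omega(c))^{-k}f .$$
We use its real and imaginary parts as two coordinates. The update of each is non-decreasing in its own value and otherwise depends only on earlier coordinates.

These formulas define a map $F$ as in Lemma 14, with $v_j$ describing the state after $u^j$. Let $Z$ be the set of states from which reading $u$ ends with output $1$. By Lemma 13 and (S2), both $F$ and $Z$ have complexity $q^{O(1)}$. We have $v_j\in Z$ if and only if $j+1\in U$. Hence $\mathrm{alt}_U(J+1)\le q^{O(1)}$, with constants depending only on the SSM. ∎

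*Proof of Proposition 8.* Suppose that an SSM counts $U$. Apply Lemma 13 to $a^q$, and refine the cells by comparing each of the $q$ outputs with $1$. By (S1), the characteristic sequence of $U$ has only $q^{O(1)}$ factors of length $q$. The set $X=\{y^2+i:\text{bit } i\text{ of }y\text{ is }1\}$ is in $\mathrm{TC}^0$. For $y\ge q$, its factor of length $q$ starting at $y^2$ consists of the lowest $q$ bits of $y$. So all $2^q$ factors occur, and no SSM counts $X$. ∎
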